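# When $k$-Shot Accuracy Forces a One-Shot Advantage: A $1/k$ Threshold for Prototypical Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A few-shot classifier is often trained with one number of labeled examples per class (shots) and deployed with a smaller one. Cao, Law and Fidler (2020) found that transforming the embedding space of a $k$-shot Prototypical Network restores its one-shot accuracy on benchmarks. We determine when any transformation can be guaranteed to beat chance, for two-way episodes with independently drawn classes and arbitrary class distributions. The answer is a threshold at $k$-shot error $1/k+O(k^{-2}\log k)$. Errors above it are attained on tasks where every one-shot classifier is arbitrarily close to chance. Below it, some nonlinear transformation always beats chance with one shot, by a margin depending only on $k$ and the distance to the threshold.

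We also show that a fixed $k$-shot accuracy above $3/4$ forces an advantage of at least $k^{-2-o(1)}$ for the best two-shot classifier. Any fixed accuracy above $1/2$ does the same for three shots, but not for two. The exponent 2 is optimal.

## 1 Introduction

The number of labeled examples available at deployment is rarely known during training. Prototypical Networks, or ProtoNets (Snell et al., 2017), accept any number, since they assign a query to the nearest class average in an embedding space. Their accuracy, however, suffers when this number changes. In the experiments of Cao et al. (2020), a network trained with ten shots on *mini*ImageNet has one-shot accuracy 40.0%, against 48.9% for a network trained with one shot. Their Embedding Space Transformation (EST), a linear map computed from inter-class and intra-class covariances, brings the first network back to 49.0%.

Their theory suggests why such a repair is possible. For Gaussian classes with a common covariance, they prove an accuracy bound in which $k$ enters only through $1+1/k$ and its square. Whenever that bound certifies error $\varepsilon$ at some shot number, it certifies error $4\varepsilon$ at one shot. In this picture, additional shots remove noise from a signal that one shot already carries.

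We ask how far the picture extends. Suppose that a ProtoNet is accurate with $k$ shots, and allow any transformation of its embedding space, chosen with full knowledge of the task distribution. Let $\varepsilon_k$ be the supremum of the $k$-shot errors that guarantee, uniformly over tasks and embeddings, a one-shot accuracy bounded away from $1/2$ after the transformation. For two-way episodes we prove the following.

- **A guarantee.** We have $\varepsilon_k\ge 1/(k+3)$, and $\varepsilon_k\ge1/(k+2)$ for even $k$ (Theorem 4). No assumption is made on the dimension, moments or numerical precision of the embedding.

- **An asymptotically matching example.** There are tasks on which a ProtoNet has $k$-shot error $1/k+O(k^{-2}\log k)$, although every one-shot classifier is arbitrarily close to chance (Theorem 7). Together the two results give, for $k\ge2$,
$$\frac1{k+3}\le\varepsilon_k\le\frac1{k+2}\Big(1+\frac1k+\frac{2\ln k}{k-1}\Big).$$

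- **Two and three shots.** A fixed $k$-shot accuracy above $3/4$ forces an advantage $\Omega(k^{-2}\log^{-4}k)$ for the best two-shot classifier. For three shots, any fixed accuracy above $1/2$ suffices (Theorem 6). The exponent 2 is optimal, and three is the least shot number with the latter property (Theorem 9).

## 2 Background

### 2.1 Problem setup

A *task* consists of a distribution $\tau$ over classes and a distribution $P_c$ on a standard Borel space for each class $c$. Write $P=\mathbb E_cP_c$. A $k$-shot episode draws independent classes $a,b\sim\tau$, a query $x\sim P_a$, and support sets $S_a\sim P_a^k$ and $S_b\sim P_b^k$.

A classifier sees the query and the two sets in random order, and must identify $S_a$. Ties are broken by a fair coin. We write $R_k^*$ for the best accuracy of any classifier that knows the task. The *advantage* of a classifier is its accuracy minus $1/2$. All maps are measurable.

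### 2.2 Prototypical Networks and additive rules

Given an embedding $\phi$ into a Euclidean space, a ProtoNet chooses the set $S$ whose average $\overline{\phi(S)}$ is nearer to $\phi(x)$. Its accuracy is $R_k(\phi)$.

An *additive rule* chooses the set $S=(s_1,\dots,s_k)$ with the larger score
$$Z(x,S)=\sum_{i=1}^k f(x,s_i)-G(S),\tag{1}$$
where $f$ and $G$ are arbitrary real functions. A ProtoNet is additive, with $f(x,s)=\langle\phi(x),\phi(s)\rangle$ and $G(S)=\frac k2\|\overline{\phi(S)}\|^2$. Our guarantees hold for all additive rules, and the examples in Theorems 7 and 9 are ProtoNets.

**Remark.** On a finite input space, let $f$ be any symmetric function of pairs of distinct points. A sufficiently large constant diagonal makes it the Gram matrix of an embedding. On episodes without repeated points, the resulting ProtoNet compares the scores
$$k\sum_i f(x,s_i)-\sum_{i<j}f(s_i,s_j).\tag{2}$$

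### 2.3 Measuring the signal in $j$ shots

Let $P^{(j)}=\mathbb E_cP_c^j$ be the law of $j$ samples from one random class. With TV denoting total variation distance, define
$$\Delta_j=\mathrm{TV}\big(P^{(j+1)},\,P\otimes P^{(j)}\big).$$
These numbers are nondecreasing in $j$.

**Proposition 1.** *For every task,*
$$\tfrac12+\tfrac12\Delta_j\le R_j^*\le\tfrac12+\Delta_j,\qquad \sup_\psi R_1(\psi)\ge\tfrac12+\tfrac14\Delta_1,$$
*where the supremum is over finite-dimensional embeddings.*

The appendix contains the proofs of this proposition and of all lemmas.

## 3 Guarantees for fewer shots

We first treat one shot, where the threshold depends on $k$, and then two and three shots.

### 3.1 Relating $k$-shot error to one-shot accuracy

When $\Delta_1$ is small, a single point from the query's class looks like a point from an unrelated class. We will draw about $k$ correct support sets for the same query and let them exchange points, so that each ends up looking like an incorrect set. The exchange conserves the total of the terms $f(x,s)$. Hence the correct sets cannot win every comparison.

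The difficulty is the term $G$, which may cancel large parts of the sum in (1) to arbitrary precision. We therefore replace $G$ by one of finitely many additive functions, and round the scores so that the exchange remains valid.

**Normalization.** We may assume that $f$ and $G$ are bounded. We also add to $G$ a small independent uniform random variable for each support set, regarded as part of that set. Both changes alter the error arbitrarily little and leave $\Delta_1$ unchanged. Ties now have probability zero. Let $\varepsilon$ be the error, and fix positive integers $r,M,M'$.

**Definitions.**

*Grids.* The $M$-grid of a bounded function $h$ consists of $\inf h$, $\sup h$, and the $i/M$-quantiles of $h$ under $P$ for $0<i<M$. A *gap* is the preimage of an open interval between consecutive grid points. It has $P$-mass at most $1/M$. A *bin* is a gap or the preimage of a grid point. We write $h^-$ and $h^+$ for $h$ rounded down and up to its grid.

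*References.* Let $(y_t,\theta_t)$, $1\le t\le r$, be independent copies of $(x,Z(x,S_a))$, independent of the episode. Put
$$V_t(S)=\sum_i f(y_t,s_i)-\theta_t .$$
Add an index $0$, with $y_0=y_1$ and $\theta_0$ so large that $V_0<G$ everywhere. Among the indices with $V_t(S)<G(S)$, let $J(S)$ be the first that maximizes $V_t(S)$.

*Cells.* For $t\ne u$, give $H_{tu}(s)=f(y_t,s)-f(y_u,s)$ its $M'$-grid. The *cells* are the common refinement of the bins of all these functions. They do not depend on $x$, and their number is bounded in terms of $r$ and $M'$. Let $\nu$ be the law of the cell under $P$, and let $C(S)$ be the sequence of cells of $S$.

*Rounded scores.* Give $F_t(s)=f(x,s)-f(y_t,s)$ its $M$-grid, and set
$$U_t=F_t^+,\qquad L_t=\min\Big\{F_t,\ \min_{u\ne t}\big(U_u-H_{tu}^+\big)\Big\}.$$
If $s$ and $s'$ lie in the same cell, then
$$L_t(s)+L_u(s')\le U_u(s)+U_t(s')\qquad\text{for all }t,u.\tag{3}$$
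For $t=u$ this holds because $L_t\le U_t$. For $t\ne u$ it holds because $H_{tu}^+(s)+H_{ut}^+(s')=H_{tu}^+(s)+H_{ut}^+(s)\ge0$.

*The ideal comparison.* Draw $S'\sim P^k$ independently of the episode and the references. Given the references and $S'$, draw $J'$ from the conditional law of $J(S)$ given $C(S)=C(S')$, where $S\sim P^{(k)}$. Put $J'=0$ if that condition has probability zero. With $J=J(S_a)$, define
$$O=\sum_{s\in S_a}L_J(s)+\theta_J,\qquad W=\sum_{s\in S'}U_{J'}(s)+\theta_{J'}.$$

In this subsection and its proofs, $o(1)$ tends to zero as $\Delta_1\to0$ with $k,r,M,M'$ fixed. The convergence is uniform over tasks, rules and references.

**Lemma 2.** *Fix the references. Let $\omega_a$ be the total variation distance between $\nu$ and the law of the cell under $P_a$. Then $\mathbb E\omega_a=o(1)$. Moreover, up to $o(1)$ in total variation:*

1. *$(x,C(S_a))$ has law $P\otimes\nu^k$;*
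2. *for each $i$, the query, the $i$th point of $S_a$, and the cells of its other points have joint law $P\otimes P\otimes\nu^{k-1}$;*
3. *$x$ is independent of $(C(S_a),J(S_a))$.*

**Lemma 3.** *Averaging also over the references,*
$$\Pr(O\le W)\le\varepsilon+\frac2{\sqrt r}+\frac{k(r+1)}M+\frac{k(r+1)^2(M+2)}{M'}+o(1).$$

These lemmas allow us to carry out the exchange.

**Theorem 4.** *Let $m=k+2$ if $k$ is even and $m=k+3$ if $k$ is odd. For every $\eta>0$ there is $\gamma=\gamma(k,\eta)>0$ with the following property. If an additive rule has $k$-shot error at most $1/m-\eta$ on a task, then $\Delta_1>\gamma$.*

*In particular, if $R_k(\phi)\ge1-1/m+\eta$, there is a map $T$ with $R_1(T\circ\phi)\ge1/2+\gamma/4$.*

*Proof.* On $\mathbb Z_m$, let $\pi(l)=l+m/2$ for even $k$ and $\pi(l)=l+1$ for odd $k$. Join $l$ to every vertex other than $l$, $\pi(l)$ and $\pi^{-1}(l)$. The resulting graph is $k$-regular. Order the neighbors of each vertex.

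Fix the references. Draw $x\sim P$, and draw an independent cell $C_{ll'}=C_{l'l}\sim\nu$ for each edge. Call the $k$ cells at a vertex its *row*.

Independently for each $l$, draw $S^l$ from the conditional law of $S_a$ given the query $x$ and given that $C(S_a)$ is the row of $l$. If this row has conditional probability zero, draw independent points from $P$ conditioned on the prescribed cells instead. Let $s^l_{l'}$ be the point of $S^l$ corresponding to the neighbor $l'$. Put $J_l=J(S^l)$ and
$$O_l=\sum_{l'\sim l}L_{J_l}(s^l_{l'})+\theta_{J_l},\qquad W_l=\sum_{l'\sim l}U_{J_l}(s^{l'}_l)+\theta_{J_l}.$$
The two points on each edge share a cell, so summing (3) over edges gives $\sum_lO_l\le\sum_lW_l$. Some $l$ therefore has $O_{\pi(l)}\le W_l$, and
$$\sum_l\Pr(O_{\pi(l)}\le W_l)\ge1.\tag{4}$$

We claim that each pair $(O_{\pi(l)},W_l)$ has the law of $(O,W)$ up to $o(1)$. We use a consequence of the triangle inequality: if two joint laws are within $\beta$ in total variation, their conditional laws given the first coordinate are within $2\beta$ on average, under either marginal.

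Given $x$ and all edge cells, consider $S^{\pi(l)}$, $J_l$ and the $k$ points $s^{l'}_l$. They come from $k+2$ different vertices, so they are independent. We make two replacements, each costing $o(1)$.

- By Lemma 2(2), we may draw each $s^{l'}_l$ from $P(\cdot\mid C_{ll'})$.
- By Lemma 2(1) and (3), we may draw $J_l$ from the conditional law used for $J'$, given the row of $l$.

These points and this index now have exactly the law of $(S',J')$. They depend only on the row of $l$ and on fresh randomness. Since $l$ and $\pi(l)$ are not adjacent, they are independent of $(x,S^{\pi(l)})$. By Lemma 2(1), that pair has the law of $(x,S_a)$ up to $o(1)$. This proves the claim.

Averaging (4) over the references gives $\Pr(O\le W)\ge1/m-o(1)$. Apply Lemma 3, choosing first $r$, then $M$, then $M'$ large, and finally $\gamma$ small. Then $\Delta_1\le\gamma$ implies $\varepsilon\ge1/m-\eta/2$, which proves the first statement.

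For the second, apply the first to the task whose inputs are the embedded points $\phi(x)$, and use Proposition 1. ∎

We note three features of this result.

1. The constant $\gamma$ does not depend on the embedding. Increasing its dimension or changing its architecture cannot evade the bound.
2. The theorem locates a threshold. The proof gives a very small $\gamma$, and the map $T$ is in general nonlinear.
3. In the contrapositive, it is a lower bound on shots. As the one-shot signal vanishes, no fixed shot number below $1/\varepsilon-3$ can reach error $\varepsilon$.

### 3.2 Relating $k$-shot accuracy to two and three shots

With two support points, a classifier can measure how much a class distribution fluctuates around $P$. The next lemma converts a bound on these fluctuations into uniform control of thresholds. For an integer $d\ge1$, put
$$\kappa(\beta)=2(d+1)^2\sqrt\beta+2^{1-d}.$$

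**Lemma 5.** *Let $Q$ be a random probability measure with $\mathrm{TV}(\mathbb E[Q\otimes Q],P\otimes P)\le\beta$. For any fixed real functions $h_1,h_2$,*
$$\mathbb E\sup_{z_1,z_2}\big|(Q-P)(h_1\le z_1,\ h_2\le z_2)\big|\le\kappa(\beta).$$

**Theorem 6.** *There is an absolute constant $c>0$ such that the following holds for every task and every $\eta>0$. Let $R$ be the $k$-shot accuracy of an additive rule.*

*(a) If $R\ge\frac34+\eta$, then $R_2^*\ge\frac12+\dfrac{c\,\eta^2}{k^2\log^4(k/\eta)}$.*

*(b) If $R\ge\frac12+\eta$, then $R_3^*\ge\frac12+\dfrac{c\,\eta^6}{k^2\log^4(k/\eta)}$.*

*For a ProtoNet, the two-shot and three-shot classifiers need only the embedded points.*

*Proof.* Draw queries $x,x'\sim P_a$ and $y,y'\sim P_b$. For a query $w$, let
$$D(w)=\sum_{s\in S_a}f(w,s)-\sum_{s\in S_b}f(w,s).$$
Add to $D(w)$ a small independent symmetric uniform variable, regarded as part of the query. As its width tends to zero, this reproduces fair tie-breaking. The rule chooses $a$ when $D(w)>G(S_a)-G(S_b)$, a threshold that does not depend on $w$.

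Consider an event
$$E=\{D(w_1)\le D(w_0),\ D(w_2)\le D(w_0)\}$$
that involves at most $j-1$ queries from each class, where $j\in\{2,3\}$ and $w_1=w_2$ is allowed. We claim that replacing all support points by independent samples from $P$ changes $\Pr(E)$ by at most
$$2k\,\kappa(2\Delta_j).\tag{5}$$

Given the classes and these queries, $E$ says that a sum of $2k$ independent vectors in $\mathbb R^2$ lies in a quadrant. Replace the vectors one at a time. Each replacement costs at most a supremum of the form in Lemma 5, with $Q=P_a$ or $P_b$ and with $h_1,h_2$ determined by the queries.

Apply that lemma conditionally on the queries. For a class that supplies $i\le j-1$ of them, the conditional value of $\beta$ has mean
$$\mathrm{TV}\big(P^{(i+2)},P^{(i)}\otimes P\otimes P\big)\le\Delta_{i+1}+\Delta_i\le2\Delta_j .$$
Concavity of $\kappa$ gives (5).

(a) Both $x$ and $y$ are classified correctly with probability at least $2R-1$, and then $D(y)\le D(x)$. After the replacement, this event has probability $1/2$ by symmetry. Thus $R\le3/4+k\kappa(2\Delta_2)$. Take $d=\lceil\log_2(4k/\eta)\rceil$ and apply Proposition 1.

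(b) Given the classes and support sets, let $\Phi_a$ and $\Phi_b$ be the continuous distribution functions of $D(x)$ and $D(y)$. Put $K=\sup_z(\Phi_b(z)-\Phi_a(z))\ge0$. Since the rule thresholds $D$, we have $2R-1\le\mathbb EK$.

If $K>0$, it is attained at some $z_0$, and $\Phi_b(z)-\Phi_a(z)\ge\Phi_b(z)-\Phi_a(z_0)$ for $z\le z_0$. Therefore
$$\frac{K^3}3\le\int(\Phi_b-\Phi_a)^2\,d\Phi_b=\frac13-2\int\Phi_a\Phi_b\,d\Phi_b+\int\Phi_a^2\,d\Phi_b .$$
The expectations of the last two integrals are probabilities of events $E$, with $(w_0,w_1,w_2)$ equal to $(y,x,y')$ and $(y,x,x')$ respectively.

In each event, replace the supports using (5). Then replace the two queries from the same class by independent ones, at cost $\Delta_1$. The probability becomes $1/3$ by symmetry. Jensen's inequality now gives
$$8\eta^3\le18k\,\kappa(2\Delta_3)+9\Delta_3 .$$
Take $d=\lceil\log_2(9k/\eta^3)\rceil$ and apply Proposition 1.

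The last assertion follows by applying (a) and (b) to the embedded task. ∎

## 4 Examples and tightness

Our first example matches the threshold of Section 3.1. The second construction shows the limits of Section 3.2.

### 4.1 Error near $1/k$ needs no one-shot signal

Let $q$ be prime. In the *line task*, the inputs are the points of $\mathbb F_q^2$. A class is a uniformly random affine line, and its samples are uniform on that line.

**Theorem 7.** *On the line task, $\Delta_1\le1/q$ and $R_1^*\le1/2+1/q$. For every $k\ge2$ and $p\in[0,1]$, there is an embedding $\phi$ with*
$$1-R_k(\phi)\le\frac{1+kp+(1-p)^{k(k-1)/2}}{k+2}+O(k^2/q).$$
*For $p=2\ln k/(k(k-1))$, the numerator is at most $1+1/k+2\ln k/(k-1)$.*

*Proof.* Two distinct points lie on exactly one line. Hence two samples from one class, conditioned on being distinct, form a uniform pair of distinct points. It follows that $\Delta_1=1/q-1/q^2$, and Proposition 1 bounds $R_1^*$.

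Number the directions of the plane $0,\dots,q$, and let $v(x,s)$ be the direction through distinct points $x,s$. Mark each unordered pair of points independently with probability $p$. With $B=4k^4$, set
$$f(x,s)=\begin{cases}k^2B^{v(x,s)}&\text{if }\{x,s\}\text{ is marked},\\-B^{v(x,s)}&\text{otherwise}.\end{cases}$$
Take the embedding that realizes (2).

The two scores involve $k+2$ directions: that of $a$, that of $b$, and the $k$ directions from $x$ to the points of $S_b$. Given $x$ and $b$ with $x\notin b$, the last $k$ are independent and uniform among the directions other than that of $b$. The direction of $a$ is uniform and independent of $(x,b,S_b)$. So, up to an error $O(k^2/q)$ in probability, all points are distinct, all $k+2$ directions are distinct, and each direction is equally likely to be the largest.

Let $v$ be the largest direction. The other directions contribute at most $3k^4B^{v-1}<B^v$ in absolute value to the score of $a$ minus the score of $b$. There are three cases.

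- If $v$ joins $x$ to a point of $S_b$, it contributes $kB^v$ unless that pair is marked. The error probability is at most $p$.
- If $v$ is the direction of $b$, it contributes at least $B^v$ whenever some pair within $S_b$ is marked. The error probability is at most $(1-p)^{k(k-1)/2}$.
- If $v$ is the direction of $a$, we count an error.

This proves the bound on average over the marks, and so some fixed marking satisfies it. ∎

The example has several consequences.

1. With $k=10$, $p=1/30$ and large $q$, the ProtoNet is more than 87% accurate, yet no transformation makes it useful with one shot. Theorem 4 shows that this phenomenon cannot occur above $11/12\approx91.7\%$.

2. The variance ratio that guides EST cannot distinguish this embedding from any other. Two samples from one class have the law of an identical pair with probability $1/(q+1)$, and of an independent pair otherwise. Their cross-covariance is the inter-class covariance $\Sigma$, which is therefore $1/(q+1)$ times the total covariance. Thus *every* embedding has $\Sigma=\overline\Sigma/q$, where $\overline\Sigma$ is the mean intra-class covariance. The embedded classes are not Gaussian, so there is no conflict with the bound of Cao et al.

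3. Two distinct points determine a line, so $R_2^*=1-O(1/q)$. In contrast, Theorems 4 and 7 show that the best ProtoNet over all embeddings has error $1/k+O(k^{-2}\log k)$, once $q$ is large enough in terms of $k$.

4. For additive rules and even $k$, the constant $1/(k+2)$ is exact. Take $f=-B^v$ and $G(S)=B^{v(s_1,s_2)}$. Then only the third case in the proof causes an error.

### 4.2 The quadratic loss and the third shot are necessary

In a *key task*, an input is either a string in $\{0,1\}^n$ or a key in $\{1,\dots,n\}$. A class consists of a uniformly random set $c$ of $q$ positions and a mask $\sigma\in\{0,1\}^c$. The mask is either always zero or uniformly random.

With probability $\rho$, a sample is a uniform key from $c$. Otherwise it is a string $x$ with independent Bernoulli$(p)$ bits outside $c$, and with $x_i=u_x\oplus\sigma_i$ for $i\in c$. Here $0<p<1$, and $u_x$ is a fresh Bernoulli$(p)$ bit.

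**Lemma 8.** *Fix $q,p,\rho$ and a number of samples from one class. Condition on which samples are keys, on their values, and on the bits of the strings at those positions. As $n\to\infty$, the remaining bits converge in total variation to independent Bernoulli$(p)$ bits.*

**Theorem 9.**

*(a) For $0<\varepsilon<1$, $k\ge256/\varepsilon^3$ and $j\ge1$, there are a finite task and an embedding with*
$$R_k(\phi)\ge1-\varepsilon,\qquad R_j^*\le\frac12+\frac{5000\,j^2}{\varepsilon^4k^2}.$$

*(b) For every $\delta>0$, there are a finite task and an embedding with $R_3(\phi)\ge0.501$ and $R_2^*\le1/2+\delta$.*

*Proof.* Here $o(1)$ refers to taking $q$ large and then $n$ large. With probability $1-o(1)$, an episode has no repeated points and its two classes have disjoint sets of positions.

Let $P_0$ produce a uniform key with probability $\rho$, and a string of independent Bernoulli$(p)$ bits otherwise. With $t_j=\mathrm{TV}(P^{(j)},P_0^j)$, we have $\Delta_j\le t_{j+1}+t_j+t_1$. In both parts we use (2), with $f=0$ on pairs of strings and on pairs of keys.

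(a) Take zero masks, $p=\varepsilon/4$, $\lambda=64/\varepsilon^2$ and $\rho=\lambda/k$. When there is at most one key, the bits at the keyed position are independent Bernoulli$(p)$. Lemma 8 gives $t_j\le\binom j2\rho^2+o(1)$. Hence $\Delta_j\le j^2\rho^2+o(1)$, which yields the bound on $R_j^*$.

For a string $x$ and a key $i$, set $f(x,i)=p-x_i$. Except with probability at most $\rho+p$, the query is a string with $u_x=0$. Let $h_a,h_b\sim\mathrm{Bin}(k,\rho)$ count the keys in the two support sets. The score difference divided by $k$ is then
$$ph_a-\frac{h_a}k\sum_{\text{strings }s\in S_a}(p-u_s)-\sum_{\text{keys }i\in S_b}(p-x_i)+\frac{h_b}k\sum_{\text{strings }s\in S_b}(p-u_s).$$
Up to $o(1)$ in total variation, all bits in this expression are independent. The four terms are then uncorrelated, each has variance at most $\lambda p$, and their sum has mean $\lambda p$. Chebyshev's inequality bounds the error by
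$$\rho+p+\frac4{\lambda p}+o(1)\le\frac{3\varepsilon}4+o(1).$$

(b) Take uniform masks and $p=\rho=1/2$. Three samples include at most one string or at most one key. So the bits $u_x\oplus\sigma_i$ at distinct keyed positions are independent and fair, and Lemma 8 gives $\Delta_2=o(1)$.

Set $f(x,i)=x_i$ and $k=3$. In the limit, the bits entering the two scores are independent and fair, with one exception. With probability $3/8$, the query and $S_a$ consist of two strings and two keys, and their four bits are uniform subject to even parity. Without this constraint the accuracy would be $1/2$.

The score of $b$ is independent of that of $a$ and has the law
$$Y=3\,\mathrm{Bin}(I,\tfrac12)-\mathrm{Bin}(I(3-I),\tfrac12),\qquad I\sim\mathrm{Bin}(3,\tfrac12).$$
Here $I$ counts the points of $S_b$ whose kind is opposite to the query's, and the two binomials are independent given $I$. With $\psi(z)=\mathbb E\,\mathrm{sign}(z-Y)$,
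$$2R_3(\phi)-1=\frac38\cdot\frac1{16}\sum_{e\in\{0,1\}^4}(-1)^{|e|}\psi(3e_1+3e_2-e_3-e_4)+o(1).$$
Since $\psi(z)-2\psi(z-1)+\psi(z-2)=\Pr(Y=z)-\Pr(Y=z-2)$, the sum equals
$$\sum_{u=0}^2(-1)^u\binom2u\big[\Pr(Y=3u)-\Pr(Y=3u-2)\big].$$
Conditionally on $I=0,1,2,3$, this is $1,0,0,-1/4$ respectively, so its value is $3/32$. Thus $R_3(\phi)\to1/2+9/8192>0.501$. ∎

## 5 Related work

We discuss accuracy bounds, shot mismatch, and the sources of our techniques.

**Accuracy bounds for prototype classifiers.** The closest work is Cao et al. (2020), whose episode model and transformation prompted our question. Hou and Sato (2022) remove their Gaussian and common-covariance assumptions. Goldblum et al. (2020) and Galanti et al. (2022) bound few-shot error through variance ratios. Luthra et al. (2026) use variance along the decision axis and obtain an optimal leading constant. These results give moment conditions that suffice for accuracy. Ours start from accuracy and derive what must hold at fewer shots, for every embedding. We know of no earlier threshold of this kind.

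**Changing the number of shots.** Boney and Ilin (2017) vary the shot number during training, and Ravichandran et al. (2019) propose shot-free training. Wertheimer et al. (2022) find that cosine classifiers are less sensitive to mismatch. Dividing by the norm of the prototype falls outside (1), so our guarantees do not cover those classifiers. Bleakley and Ramdas (2026) study beating chance with one example from each class. Our concern is whether the advantage can be bounded below uniformly, given the accuracy of a $k$-shot ProtoNet.

**Techniques.** Bellec and Fritz (2024) bound probabilities of linear inequalities between i.i.d. variables by summing permuted copies, and use exponentially spaced values in extremal examples. Theorems 4 and 7 use both ideas. The additional work here handles dependent supports and the arbitrary term $G$. The line task rests on the pairwise independence behind threshold secret sharing (Shamir, 1979).

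Expressing a squared distance between distribution functions through order probabilities goes back to Lehmann (1951). The role of four samples from one class parallels that of four-cycles in quasirandom graphs (Chung et al., 1989). Lemma 5 uses the classical Rademacher–Menshov dyadic decomposition.

## 6 Conclusion and future work

For two-way episodes, a $k$-shot ProtoNet guarantees a uniform one-shot advantage after transformation only when its error is at most about $1/k$, and this threshold is asymptotically exact. Any guarantee for EST or a successor at larger errors must use further assumptions on the task or embedding.

The exact value of $\varepsilon_k$, the right size of $\gamma(k,\eta)$, and the $N$-way threshold remain open. For two shots, we have shown only that the constant $3/4$ cannot be lowered to $1/2$. Our examples use high-dimensional embeddings built for the purpose, and we do not claim that training produces them on natural images.

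## A Appendix: derivation details

### A.1 Proof of Proposition 1

The quantity $2R_j^*-1$ is the total variation distance between the laws of $(x,S_a,S_b)$ and $(x,S_b,S_a)$. Each law is within $\Delta_j$ of $P\otimes P^{(j)}\otimes P^{(j)}$, which gives the upper bound. For the lower bound, score $(x,S)$ by the indicator of a set attaining $\Delta_j$.

For the last inequality, partition the input space into finitely many parts $u$ with masses $p_u$. Put
$$K(u,v)=\mathrm{Cov}_c\big(P_c(u),P_c(v)\big),\qquad K_+=\max(K,0).$$
Along refining partitions that generate the Borel sets, $\sum_{u,v}K_+(u,v)$ tends to $\Delta_1$.

Embed the parts using the Gram matrix with off-diagonal entries $\mathbf 1[K(u,v)>0]$ and a large constant diagonal. From a query in part $u$, there are three possible distances. In increasing order, they correspond to the same part, another part with $K(u,v)>0$, and all remaining parts.

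Let their probabilities be $\pi_0=p_u,\pi_1,\pi_2$ for the incorrect support point, and $\pi_i+\delta_i$ for the correct one. Then $p_u\delta_0=K(u,u)\ge0$ and $p_u\delta_1=\sum_{v\ne u}K_+(u,v)$. The conditional probability of a win minus that of a loss is $\delta_0(1+\pi_1)+\delta_1(1-p_u)$. Hence the accuracy $R$ satisfies
$$2R-1\ge\sum_uK(u,u)+\sum_{u<v}(2-p_u-p_v)K_+(u,v)\ge\frac12\sum_{u,v}K_+(u,v).\qquad∎$$

### A.2 Proof of Lemma 2

For every measurable set $A$,
$$\mathrm{Var}_a\,P_a(A)=P^{(2)}(A\times A)-P(A)^2\le\Delta_1.$$
If there are $n$ cells, summing over them gives $\mathbb E\omega_a\le n\sqrt{\Delta_1}$.

Given $a$, the query and support points are independent. Replacing the cell of one support point by an independent draw from $\nu$ therefore costs $\mathbb E\omega_a$. Replacing all $k$ cells proves (1). Replacing $k-1$ cells, and then replacing $P^{(2)}$ by $P\otimes P$, proves (2).

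For (3), let $w$ be any of the at most $n^k(r+1)$ values of $(C(S_a),J(S_a))$. For every $A$,
$$|\Pr(x\in A,\ w)-P(A)\Pr(w)|=\big|\mathrm{Cov}_a\big(P_a(A),\Pr(w\mid a)\big)\big|\le\sqrt{\Delta_1}.$$
Take the supremum over $A$ for each $w$, and sum over $w$. ∎

### A.3 Proof of Lemma 3

If $(X_i,X_i')$ are i.i.d. pairs with $X_i\le X_i'$, changing one summand at a time gives
$$\Pr\Big(\sum_{i=1}^kX_i\le z<\sum_{i=1}^kX_i'\Big)\le k\sup_{z'}\Pr(X_1\le z'<X_1').\tag{6}$$
The same holds with the strict and weak inequalities interchanged. Put
$$\theta=Z(x,S_a),\qquad Z'=\sum_{s\in S'}F_{J'}(s)+\theta_{J'}=\sum_{s\in S'}f(x,s)-V_{J'}(S').$$

**Replacing $G$.** Let $N(S,u)$ be the fraction of indices $1\le t\le r$ with $V_t(S)>V_u(S)$. By the definition of $J$, the indices counted by $N(S,J(S))$ are exactly those with $V_t(S)\ge G(S)$, that is, with $Z(y_t,S)\ge\theta_t$. So $\mathbb EN(S,J(S))=\varepsilon$ for $S\sim P^{(k)}$ independent of the references.

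By Lemma 2(1), we can couple $S$ with $(S',J')$ so that $C(S)=C(S')$ and $J(S)=J'$ with probability $1-o(1)$. On this event, the comparison $V_t>V_u$ can differ between $S$ and $S'$ only if
$$\sum_{s\in S'}H_{tu}^-(s)\le\theta_t-\theta_u<\sum_{s\in S'}H_{tu}^+(s).$$
For every $z$, the set $\{H_{tu}^-\le z<H_{tu}^+\}$ is contained in one gap. By (6), the displayed event has probability at most $k/M'$. Therefore
$$\mathbb EN(S',J')\le\varepsilon+k(r+1)^2/M'+o(1).$$

Given $S'$, the values $V_1(S'),\dots,V_r(S')$ are independent copies of $\sum_{s\in S'}f(x,s)-\theta$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that the empirical distribution function of $r$ i.i.d. variables has uniform error greater than $z$ with probability at most $2e^{-2rz^2}$. Its expected uniform error is thus at most $2/\sqrt r$.

Apply this at the threshold $V_{J'}(S')$. The pair $(x,\theta)$ is independent of the references and of $(S',J')$, and $\theta$ has no atoms given $x$. Hence
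$$\Pr(\theta\le Z')\le\varepsilon+\frac2{\sqrt r}+\frac{k(r+1)^2}{M'}+o(1).\tag{7}$$

If $O\le W$ but $\theta>Z'$, then either $Z'<\theta\le W$ or $O\le W<\theta$. We bound these two events separately.

**Rounding up.** If $Z'<\theta\le W$, then for some $t$,
$$\sum_{s\in S'}F_t(s)<\theta-\theta_t\le\sum_{s\in S'}U_t(s).$$
The set $S'$ is independent of $x$, $\theta$ and the references. Each set $\{F_t<z\le U_t\}$ lies in one gap of $F_t$. By (6) and a union bound, this event has probability at most $k(r+1)/M$.

**Rounding down.** Since $V_J(S_a)<G(S_a)$, we have $\theta<\sum_{s\in S_a}F_J(s)+\theta_J$. Thus $O\le W<\theta$ implies, for some $t$,
$$\sum_{s\in S_a}L_t(s)\le W-\theta_t<\sum_{s\in S_a}F_t(s).\tag{8}$$
Given the references, $x$, $a$ and $W$, the points of $S_a$ are i.i.d. with law $P_a$.

Suppose that $L_t(s)\le z<F_t(s)$. Then for some $u\ne t$,
$$U_u(s)-H_{tu}^+(s)\le z<F_t(s)=F_u(s)-H_{tu}(s)\le U_u(s)-H_{tu}(s).$$
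This gives $H_{tu}(s)<U_u(s)-z\le H_{tu}^+(s)$. For each of the at most $M+1$ values of $U_u$, it confines $s$ to one gap of $H_{tu}$.

So $\{L_t\le z<F_t\}$ is contained in a union of cells with $P$-mass at most $r(M+1)/M'$. The $P_a$-mass of this union exceeds its $P$-mass by at most $\omega_a$, for every $z$. By (6), Lemma 2 and a union bound over $t$, the probability of (8) is at most
$$\frac{k\,r(r+1)(M+1)}{M'}+o(1).$$
Adding the two rounding bounds to (7) proves the lemma. ∎

### A.4 Proof of Lemma 5

Attach two independent uniform variables $\zeta_1,\zeta_2$ to each point, which does not change $\beta$. With $\Phi_i$ the distribution function of $h_i$ under $P$, put
$$w_i=(1-\zeta_i)\,\Phi_i(h_i-)+\zeta_i\,\Phi_i(h_i).$$
Then $w_i$ is uniform on $[0,1]$ under $P$, and
$$\{w_i<\Phi_i(z)\}\subseteq\{h_i\le z\}\subseteq\{w_i\le\Phi_i(z)\}.$$

Divide $[0,1]$ into $2^d$ equal half-open intervals, with the last one closed. Each set in the lemma lies between two lower-left rectangles of this grid in the coordinates $(w_1,w_2)$, whose $P$-masses differ by at most $2^{1-d}$. Each such rectangle is a disjoint union of dyadic rectangles, with at most one of each of the $(d+1)^2$ shapes.

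The dyadic rectangles $I$ of one shape partition the space. Define
$$g(s,s')=\sum_I\big(\mathbf 1_I(s)-P(I)\big)\big(\mathbf 1_I(s')-P(I)\big).$$
This function satisfies $|g|\le2$ and has mean zero under $P\otimes P$. Thus
$$\mathbb E\sum_I\big(Q(I)-P(I)\big)^2=\int g\,d\,\mathbb E[Q\otimes Q]\le4\beta .$$
It follows that $\mathbb E\max_I|Q(I)-P(I)|\le2\sqrt\beta$. Sum over the shapes and add $2^{1-d}$. ∎

### A.5 Proof of Lemma 8

Write the sampled strings as the rows of a matrix. Condition also on the multiset of columns at the positions of $c$ that are not sampled keys. The columns outside the keyed positions then consist of these at most $q$ fixed columns and $n-q$ independent Bernoulli columns, in uniformly random order.

This law and the fully independent law are both exchangeable. Their total variation distance therefore equals that of the vectors counting each possible column. Both count vectors are a multinomial vector with $n-q$ trials and positive probabilities, plus an independent nonnegative integer vector with the same total, at most $q$.

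It remains to bound the effect of moving one added count between two categories. Given the multinomial counts in all other categories, this shifts a binomial variable by one. By unimodality, the cost in total variation is the largest point probability of that binomial. Its number of trials tends to infinity in probability, so the expected cost tends to zero. At most $q$ moves are needed, which proves the lemma. ∎
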